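# Newton's method in arbitrary Banach spaces: an almost quadratically small gap to the existence threshold as the Lipschitz ratio tends to one

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\lambda$ bound the first Newton step for an equation in a Banach space. Let $M_0$ and $M=(1+\varepsilon)M_0$ be center-Lipschitz and Lipschitz constants of the normalized derivative on the ball of radius $1/M_0$ about the starting point. These data guarantee a solution exactly when $2M_0\lambda\le1$. The extended Kantorovich theory deduces from them that Newton's method converges only when $1-2M_0\lambda\ge\varepsilon/12+O(\varepsilon^2)$. We prove that, in every Banach space, a margin $\varepsilon^{2-o(1)}$ suffices as $\varepsilon\to0$. No majorizing sequence that keeps Kantorovich's estimate of the steps can give an exponent above 2. Whether 2 is optimal for the method itself is left open. The constants are large, so this result is asymptotic. For computation we give a second, elementary criterion. It contains the theorem of Regmi, Argyros, George and Argyros, and for the data $\lambda,M_0,M$ it is strictly weaker than their criterion whenever $M>M_0$.

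**Keywords** Newton's method · Banach space · Center-Lipschitz condition · Semilocal convergence

**Mathematics Subject Classification** 65J15 · 65H10 · 47J25

## 1 Introduction

Let $\mathcal U,\mathcal V$ be Banach spaces, let $\Omega\subseteq\mathcal U$ be open, and let $\mathcal L:\Omega\to\mathcal V$ be Fréchet differentiable. We study the solution of

$$\mathcal L(x)=0\tag{1.1}$$

by Newton's process (NP)

$$x_{n+1}=x_n-\mathcal L'(x_n)^{-1}\mathcal L(x_n),\qquad n=0,1,2,\dots\tag{1.2}$$

Open and closed balls are written $B(x,r)$ and $B[x,r]$. The following conditions (H) are those of Regmi et al. (2023). All parameters are positive.

**(H1)** $\mathcal L'(x_0)$ has a bounded inverse, and $F:=\mathcal L'(x_0)^{-1}\mathcal L$ satisfies $\|F(x_0)\|\le\lambda$.

**(H2)** $\|F'(x)-I\|\le M_0\|x-x_0\|$ for $x\in\Omega$.

**(H3)** $\|F'(x)-F'(y)\|\le M\|x-y\|$ for $x,y\in\Omega\cap B[x_0,1/M_0]$.

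**(H4)** The segment $[x_0,x_1]$ lies in $\Omega$, and $\|F'(x)-I\|\le K\|x-x_0\|$ on it. Moreover, $\|F'(x_1)-I\|\le K_0\|x_1-x_0\|$, where $K_0\le M_0$.

If the segment lies in $\Omega$, then (H2) gives (H4) with $K_0=K=M_0$. We call this choice, with $M\ge M_0$, the *basic case*. Throughout, $\kappa=M/M_0=1+\varepsilon$.

**Theorem 1.1** (Regmi et al. 2023, Theorem 3.1) *Assume (H). Define $s_0=0$, $s_1=\lambda$ and*

$$s_2=s_1+\frac{K\lambda^2}{2(1-K_0\lambda)},\qquad s_{n+1}=s_n+\frac{M(s_n-s_{n-1})^2}{2(1-M_0s_n)}\quad(n\ge2).\tag{1.3}$$

*Suppose that $s_n<1/M_0$ for all $n$, and that $B[x_0,s_*]\subset\Omega$, where $s_*=\lim s_n$. Then NP converges to a solution $x_*$ of (1.1), and $\|x_n-x_*\|\le s_*-s_n$.*

In the basic case, the condition on $\{s_n\}$ is equivalent to

$$M_0\lambda\le h_0(\kappa):=\frac{4}{4+\sqrt\kappa+\sqrt{\kappa+8}}\tag{1.4}$$

(see Lemma 2.1). This is the criterion of Argyros and Hilout (2012). It weakens the classical condition $2M\lambda\le1$ (Kantorovich and Akilov 1982) and the criterion of Argyros (2004). Later refinements shrink the set on which $M$ is computed (Argyros and George 2019; Amorós et al. 2020). There are also criteria that do not involve $M$ (Gutiérrez and Hernández 2000), such as $M_0\lambda\le3-2\sqrt2$ (Dubin 2015). These compete with (1.4) only for large $\kappa$.

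No criterion for the basic case can go beyond $2M_0\lambda\le1$, because the real polynomial $\lambda-x+M_0x^2/2$ has no zero otherwise. Conversely, if $2M_0\lambda\le1$ and $B[x_0,1/M_0]\subset\Omega$, then the modified Newton method produces a solution. So the quantity of interest is the margin $1-2M_0\lambda$ that NP needs. Criterion (1.4) asks for the margin

$$1-2h_0(1+\varepsilon)=\frac{\varepsilon}{12}+O(\varepsilon^2).$$

We know of no published criterion for general Banach spaces with a margin $o(\varepsilon)$. Our main result almost squares the margin. Put

$$g(\varepsilon)=\varepsilon^2\exp\Big(20\sqrt{\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}\Big)=\varepsilon^{2-o(1)}.\tag{1.5}$$

**Theorem 1.2** *There is an absolute constant $\varepsilon_0>0$ with the following property. Assume (H1)–(H3), with $M=(1+\varepsilon)M_0$, $0<\varepsilon\le\varepsilon_0$ and $B(x_0,1/M_0)\subset\Omega$. If*

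$$2M_0\lambda\le1-g(\varepsilon),$$

*then NP is well defined and converges quadratically to the unique solution of (1.1) in $B(x_0,1/M_0)$.*

Theorem 3.5 below is a more precise version that also uses $K$. Our proof gives $\varepsilon_0=e^{-1024}$, so Theorem 1.2 concerns the order of the margin and is not a numerical test. For that purpose we prove Theorem 3.1, which contains Theorem 1.1 for all values of the parameters.

The idea behind Theorem 1.2 is as follows. The sequence (1.3) bounds $\|x_n-x_0\|$ by the length of the Newton polygon. An overestimate of the steps then enlarges the bound on the inverse, which enlarges the next step. Near the threshold, this feedback multiplies relative errors by 4 per step.

We bound $\|x_n-x_0\|$ along a different path. After a fixed number of steps, we join the current iterate by a curve to a point that satisfies the Kantorovich inequalities with no error. We then apply NP to the whole curve. Errors propagate along the curve in one direction only, and the factor 4 drops to almost 2.

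Several ingredients are classical. The admissible pairs of Sect. 3 are a variant of the invariant sets of Ferreira and Svaiter (2009). The equations $F(x)=\tau F(c)$ define the Newton path of continuation methods (Ortega and Rheinboldt 1970; Deuflhard 2004). The closed form in Lemma 2.3 is the one used by Gragg and Tapia (1974).

Section 2 treats the scalar sequences, and Sect. 3 proves the convergence theorems. Section 4 contains special cases and examples, and Sect. 5 concludes.

## 2 Real sequences

Multiplying the norm of $\mathcal U$ by $M_0$ changes $(\lambda,K_0,K,M_0,M)$ into $(M_0\lambda,K_0/M_0,K/M_0,1,\kappa)$. We may therefore take $M_0=1$ when convenient. We first determine the exact range of Theorem 1.1.

**Lemma 2.1** *In the basic case, $s_n<1/M_0$ for all $n$ if and only if (1.4) holds.*

**Proof** Let $M_0=1$ and $\lambda<1$, and put $v_n=(s_{n+1}-s_n)/(1-s_n)$. As long as $s_n<1$, the inequality $s_{n+1}<1$ means $v_n<1$. Also

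$$v_{n+1}=\frac{\kappa v_n^2}{2(1-v_n)^2},\qquad n\ge1.$$

The ratio $v_{n+1}/v_n$ increases with $v_n\in(0,1)$. Hence all $v_n$ are below 1 if and only if $\sqrt{\kappa v_1/2}\le1-v_1$. With $y=(1-\lambda)/\lambda$ we have $v_1=1/(2y^2)$. The condition becomes $2y^2-\sqrt\kappa\,y-1\ge0$, which is (1.4). □

For $\lambda\le t\le1/M_0$, define

$$\omega(t)=\min\{M_0t,\ K_0\lambda+M(t-\lambda)\},\qquad f(t)=\frac{K\lambda^2}{2}-\int_\lambda^t(1-\omega(s))\,ds.$$

Starting from $r_1=\lambda$ and $\rho_1=K\lambda^2/2$, set

$$d_n=\frac{\rho_n}{1-\omega(r_n)},\qquad\rho_{n+1}=\frac M2d_n^2,\qquad r_{n+1}=\max\{t\in[\lambda,r_n+d_n]:f(t)\ge-\rho_{n+1}\}.\tag{2.1}$$

Unlike $s_n$, the radii $r_n$ may decrease. For $R\in(\lambda,1/M_0]$, consider the criterion

**(C)** $\omega(r_n)<1$ and $r_n+d_n\le R$ for all $n\ge1$, and $\sum d_n<\infty$.

**Lemma 2.2**

(i) *If $s_n<1/M_0$ for all $n$, then (C) holds with $R=s_*$. Moreover, $r_n\le s_n$ and $d_n\le s_{n+1}-s_n$.*

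(ii) *Suppose that the first two inequalities of (C) hold up to an index $n$ at which*

$$r_n+2d_n\le R,\qquad\omega(r_n)+2Md_n\le1.\tag{2.2}$$

*Then (C) holds.*

(iii) *In the basic case with $\kappa>1$, there is $h_1(\kappa)>h_0(\kappa)$ such that (C) holds with $R=1/M_0$ whenever $M_0\lambda\le h_1(\kappa)$.*

**Proof** (i) This follows by induction from $\omega(r_1)=K_0\lambda$, $\omega(t)\le M_0t$ and $r_{n+1}\le r_n+d_n$.

(ii) The function $\omega$ is nondecreasing and $M$-Lipschitz. Thus (2.2) gives $1-\omega(r_{n+1})\ge Md_n>0$, and so $d_{n+1}\le d_n/2$. Consequently (2.2) holds at $n+1$, and the argument repeats.

(iii) Let $M_0=1$. Then $\omega(t)=t$ and $2f(t)=(1-t)^2-(1-2\lambda)$, so

$$1-r_{n+1}=\max\Big\{1-r_n-d_n,\ \sqrt{(1-2\lambda-2\rho_{n+1})_+}\Big\}.\tag{2.3}$$

Part (i) covers $\lambda\le h_0(\kappa)$. At $\lambda=h_0(\kappa)<1/2$, it gives $r_n+d_n<1$, $d_n\to0$ and $\rho_n\to0$. By (2.3), $\liminf(1-r_n)>0$. Hence both inequalities (2.2) are strict at some index. The finitely many terms involved depend continuously on $\lambda$, so (ii) applies to all slightly larger $\lambda$. □

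The main proof uses the following sequence of functions of $\tau\in[0,1]$:

$$u_0=1,\qquad u_{j+1}=\frac{u_j^2+\tau}{2u_j},\qquad\ell_j=u_j-u_{j+1}=\frac{u_j^2-\tau}{2u_j}.$$

A prime on $u_j$ denotes differentiation in $\tau$.

**Lemma 2.3** *We have $u_j(0)=2^{-j}$, $0\le\ell_j\le u_{j+1}$, and*

$$u_{j+1}^2-\tau=\ell_j^2,\qquad u_ju_{j+1}'=\tfrac12+\ell_ju_j'.\tag{2.4}$$

*In particular, $u_j'>0$ for $j\ge1$. If $\tau=\beta^2$ with $0<\beta<1$, then*

$$\frac{u_j-\beta}{u_j+\beta}=\Big(\frac{1-\beta}{1+\beta}\Big)^{2^j}\le\exp(-2^{j+1}\beta).\tag{2.5}$$

**Proof** The first identity in (2.4) is a direct computation, and it gives $\ell_j\ge0$. Also $u_{j+1}-\ell_j=\tau/u_j\ge0$. Differentiating $2u_ju_{j+1}=u_j^2+\tau$ gives the second identity. Finally, $u_{j+1}\pm\beta=(u_j\pm\beta)^2/(2u_j)$ and $(1-\beta)/(1+\beta)\le e^{-2\beta}$. □

We now fix the parameters of the main proof. Let $0<\varepsilon\le\varepsilon_0:=e^{-1024}$, and put

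$$H=\ln\frac1\varepsilon,\qquad\eta=2\sqrt{\frac{\ln H}{H}},\qquad p=1+\frac4\eta,\qquad\Lambda=2+3\eta.$$

Let $m$ be the least integer such that

$$2^m\ge\frac{16(2H)^p}{\eta}.\tag{2.6}$$

Set $\delta=5^m\varepsilon$ and $Y_n=\delta\Lambda^n$. Let $n_*$ be the largest integer with $Y_{n_*}\le1$.

**Lemma 2.4** *We have $\eta\le1/6$, $\delta\le\sqrt\varepsilon$, $0\le n_*\le\log_2(1/\varepsilon)$, and*

$$4e\cdot4^{-n_*}\le g(\varepsilon)<1.$$

**Proof** Put $S=\sqrt{H\ln H}$, so that $g(\varepsilon)=\varepsilon^2e^{20S}$ and $\eta H=2S$. Since $H\ge1024$,

$$S\ge84,\qquad 12\ln H\le S\le H/12,\qquad\ln(2H)\le1.1\ln H,\qquad 64/\eta\le H.$$

Thus $\eta\le1/6$ and $g(\varepsilon)<1$. By the minimality of $m$,

$$2^m<\frac{64H}{\eta}(2H)^{4/\eta}\le H^2e^{2.2S}\le e^{2.37S}.$$

Therefore $25^m\le e^{11.1S}\le1/\varepsilon$. This gives $\delta\le\sqrt\varepsilon$ and $n_*\ge0$. The upper bound on $n_*$ follows from $Y_n\ge2^n\varepsilon$.

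Next, $\log_2\Lambda\le1+2.2\eta$, so $\ln4/\ln\Lambda\ge2-4.4\eta$. Since $\Lambda^{n_*+1}>1/\delta$,

$$4e\cdot4^{-n_*}\le16e\,\delta^{2-4.4\eta}\le44\cdot25^m\varepsilon^2e^{4.4\eta H}\le\varepsilon^2e^{(0.1+11.1+8.8)S}=g(\varepsilon).\qquad\square$$

## 3 Convergence of NP

The operators $\mathcal L$ and $F$ have the same zeros and the same Newton iterates. Since $F(x_1)=F(x_1)-F(x_0)-(x_1-x_0)$, conditions (H1) and (H4) give

$$\|F(x_1)\|\le K\lambda^2/2.\tag{3.1}$$

We begin with the elementary result.

**Theorem 3.1** *Assume (H), (C) and $B[x_1,R-\lambda]\subset\Omega$. Then NP is well defined and converges to a solution $x_*\in B[x_1,R-\lambda]$ of (1.1). Moreover,*

$$\|x_n-x_0\|\le r_n,\qquad\|x_n-x_*\|\le\sum_{j\ge n}d_j\qquad(n\ge1).$$

**Proof** Write $|x|=\lambda+\|x-x_1\|$, so that $\|x-x_0\|\le|x|$. For $|x|\le R$, conditions (H2)–(H4) give $\|I-F'(x)\|\le\omega(|x|)$. Integrating from $x_1$ to $x$ and using (3.1), we obtain

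$$\|F(x)\|\ge\|x-x_1\|-\int_\lambda^{|x|}\omega(s)\,ds-\|F(x_1)\|\ge-f(|x|).\tag{3.2}$$

Suppose that $|x_n|\le r_n$ and $\|F(x_n)\|\le\rho_n$, as is true for $n=1$. By the Banach lemma, $F'(x_n)$ is invertible and $\|x_{n+1}-x_n\|\le d_n$. Thus $|x_{n+1}|\le r_n+d_n\le R$, and (H3) gives $\|F(x_{n+1})\|\le\rho_{n+1}$. By (3.2) and (2.1), $|x_{n+1}|\le r_{n+1}$.

This completes the induction. The conclusions follow because $\sum d_n<\infty$ and $\rho_n\to0$. □

We turn to the main theorem. Until the end of Proposition 3.4, assume (H1)–(H3) with

$$M_0=1,\qquad M=\kappa=1+\varepsilon,\qquad0<\varepsilon\le\varepsilon_0,\qquad\lambda<1,\qquad B(x_0,1)\subset\Omega.$$

Put $a_0=1-\lambda$ and $\mathcal B=B(x_1,a_0)\subset B(x_0,1)$, and define

$$b(x)=a_0-\|x-x_1\|\qquad(x\in\mathcal U).$$

The function $b$ is concave and 1-Lipschitz, and $\mathcal B=\{b>0\}$. For $x\in\mathcal B$,

$$\|I-F'(x)\|\le1-b(x),\qquad\|F'(x)^{-1}\|\le1/b(x).\tag{3.3}$$

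For $v\in\mathcal U$ and $x\in\mathcal B$, let

$$N_v(x)=x-F'(x)^{-1}(F(x)-v),\qquad N=N_0.$$

Call a pair $(c,a)$ *admissible* if

$$b(c)\ge a>0\qquad\text{and}\qquad\|F(c)\|\le a^2/2.$$

**Lemma 3.2** *Let $x,y\in\mathcal B$ and $v,\bar v\in\mathcal U$.*

(a) *$\|N_v(x)-x\|\le\|F(x)-v\|/b(x)$. If $N_v(x)\in\mathcal B$, then $\|F(N_v(x))-v\|\le\frac\kappa2\|N_v(x)-x\|^2$.*

(b) *$b(x)\|N_v(x)-N_{\bar v}(y)\|\le\|v-\bar v\|+\kappa\|x-y\|\big(\|N_{\bar v}(y)-y\|+\frac12\|x-y\|\big)$.*

(c) *$\min\{b(x),b(y)\}\,\|x-y\|\le\|F(x)-F(y)\|$.*

(d) *If $(c,a)$ is admissible and $0<\beta<1$, then there is $z$ such that $F(z)=\beta^2F(c)$ and $(z,\beta a)$ is admissible.*

**Proof** Part (a) follows from (3.3) and (H3). For (b), put $y^+=N_{\bar v}(y)$ and use the identity

$$F'(x)\big(N_v(x)-y^+\big)=v-\bar v+\big[F(y)-F(x)-F'(x)(y-x)\big]+\big(F'(y)-F'(x)\big)(y^+-y).$$

For (c), concavity gives $\|I-F'\|\le1-\min\{b(x),b(y)\}$ on the segment $[x,y]$.

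For (d), let $z_0=c$, $t_0=0$ and

$$z_{j+1}=z_j-F(z_j)+\beta^2F(c),\qquad t_{j+1}=\tfrac12(1-\beta^2)a^2+(1-a)t_j+\tfrac12t_j^2.$$

The sequence $t_j$ increases to the least fixed point $(1-\beta)a$. On $B(c,a)\subset\mathcal B$ we have $\|I-F'(x)\|\le1-a+\|x-c\|$. Since $\|z_1-z_0\|\le t_1$, induction gives

$$\|z_{j+1}-z_j\|\le\int_{t_{j-1}}^{t_j}(1-a+t)\,dt=t_{j+1}-t_j\qquad(j\ge1).$$

The limit $z$ satisfies $F(z)=\beta^2F(c)$ and $b(z)\ge a-(1-\beta)a=\beta a$. Also $\|F(z)\|\le(\beta a)^2/2$. □

Part (d) does not involve $\kappa$. It supplies the error-free points mentioned in Sect. 1.

For a curve $\gamma$ in $\mathcal U$, write

$$\operatorname{lip}\gamma(t)=\limsup_{s\to t}\frac{\|\gamma(s)-\gamma(t)\|}{|s-t|}.$$

If $\operatorname{lip}\gamma\le V$ everywhere and $V$ is continuous, then $\gamma$ is continuous and $\|\gamma(t)-\gamma(s)\|\le\int_s^tV$ for $s\le t$. This is the mean value inequality for Dini derivatives.

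The next lemma constructs the initial curve. A rough error bound is enough here.

**Lemma 3.3** *Let $(c,a)$ be admissible. For $\tau\in[0,1]$, put $y_0(\tau)=c$ and $y_{j+1}(\tau)=N_{\tau F(c)}(y_j(\tau))$. These points are well defined for $0\le j\le m$. With $\theta_j=5^j\varepsilon$, they satisfy*

$$b(y_j)\ge au_je^{-\theta_j},\qquad\|F(y_j)-\tau F(c)\|\le\tfrac12a^2(u_j^2-\tau)e^{\theta_j},\qquad\operatorname{lip}y_j\le au_j'e^{\theta_j}.$$

**Proof** The assertions hold for $j=0$. Assume them for some $j<m$, and write $\theta=\theta_j$. Then $\kappa\le e^\theta$ and $\theta\le\delta\le1/25$. Lemma 3.2(a) gives

$$\|y_{j+1}-y_j\|\le a\ell_je^{2\theta}.$$

Since $u_j=u_{j+1}+\ell_j$ and $\ell_j\le u_{j+1}$,

$$b(y_{j+1})\ge a\big(u_je^{-\theta}-\ell_je^{2\theta}\big)\ge au_{j+1}\big(2e^{-\theta}-e^{2\theta}\big)\ge au_{j+1}e^{-5\theta}.$$

The last step uses $2e^{-\theta}-e^{2\theta}\ge1-4\theta-4\theta^2\ge1-5\theta+\frac{25}2\theta^2\ge e^{-5\theta}$. In particular, $y_{j+1}\in\mathcal B$. By Lemma 3.2(a) and (2.4),

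$$\|F(y_{j+1})-\tau F(c)\|\le\tfrac\kappa2a^2\ell_j^2e^{4\theta}\le\tfrac12a^2(u_{j+1}^2-\tau)e^{5\theta}.$$

Finally, Lemma 3.2(b) and (2.4) give

$$\operatorname{lip}y_{j+1}\le\frac{e^\theta}{au_j}\Big(\frac{a^2}2+\kappa a^2\ell_ju_j'e^{3\theta}\Big)\le au_{j+1}'e^{5\theta}.\qquad\square$$

We can now prove the central estimate, in which relative errors grow only by the factor $\Lambda=2+3\eta$ per step.

**Proposition 3.4** *For every admissible pair $(c,a)$ and every $0\le n\le n_*$, the iterate $N^n(c)$ is well defined, and*

$$b(N^n(c))\ge a2^{-n}e^{-Y_n},\qquad\|F(N^n(c))\|\le\tfrac12a^24^{-n}e^{Y_n}.\tag{3.4}$$

**Proof** We use strong induction on $n$, for all admissible pairs simultaneously. For $n\le m$, apply Lemma 3.3 with $\tau=0$, noting that $\theta_n\le\delta\le Y_n$. Now let $m<n\le n_*$, and assume (3.4) for all smaller indices and all admissible pairs.

*Step 1: the curve.* Put $\beta=2^{-m}H<1$ and $W=2^mu_m(\beta^2)$. By (2.5), $0\le(W-H)/(W+H)\le e^{-2H}=\varepsilon^2$. Hence

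$$(1-2\varepsilon^2)W\le H\le W\le2H.\tag{3.5}$$

By Lemma 2.3, the substitution $w=2^mu_m(\tau)$ is a diffeomorphism of $[0,\beta^2]$ onto $[1,W]$. Define $\gamma_0(w)=y_m(\tau)$ and $\sigma_k=a2^{-m-k}$. Then $\gamma_0(1)=N^m(c)$. Lemma 3.3 and the bound $\|\tau F(c)\|\le\tau a^2/2$ yield

$$\operatorname{lip}\gamma_0\le\sigma_0e^\delta,\qquad b(\gamma_0(w))\ge\sigma_0we^{-\delta},\qquad\|F(\gamma_0(w))\|\le\tfrac12\sigma_0^2w^2e^\delta.\tag{3.6}$$

*Step 2: the other endpoint.* Take $z$ from Lemma 3.2(d). The pair $(z,\sigma_0H)$ is admissible, so the induction hypothesis gives

$$b(N^k(z))\ge\sigma_kHe^{-Y_k}\qquad(0\le k\le n-m).\tag{3.7}$$

Since $F(z)=\beta^2F(c)$, Lemmas 3.2(c) and 3.3, together with (3.5), give

$$\|\gamma_0(W)-z\|\le\frac{\frac12\sigma_0^2(W^2-H^2)e^\delta}{\sigma_0He^{-\delta}}\le4e^{2\delta}\varepsilon^2\sigma_0W\le\varepsilon\sigma_0W.\tag{3.8}$$

*Step 3: the bounds to be propagated.* For $0\le k\le n-m$ and $1\le w\le W$, put

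$$E_k(w)=Y_{m+k}\,w^{-p}.$$

From $n\le n_*$, (2.6) and $W\le2H$ we get

$$E_k(w)\le w^{-p}\le1,\qquad\eta E_k(w)\ge16Y_k,\qquad Y_k\ge2^k\delta\ge2^k\varepsilon.\tag{3.9}$$

We show by induction on $k\le n-m$ that $\gamma_k=N^k\circ\gamma_0$ is well defined, and that for all $w\in[1,W]$,

$$\operatorname{lip}\gamma_k(w)\le\sigma_ke^{E_k(w)},\tag{3.10}$$

$$q_k:=\|\gamma_k(W)-N^k(z)\|\le\varepsilon\sigma_0W,\tag{3.11}$$

$$b(\gamma_k(w))\ge\sigma_kw\,e^{-\eta E_k(w)},\tag{3.12}$$

$$\|F(\gamma_k(w))\|\le\tfrac12\sigma_k^2w^2e^{E_k(w)}.\tag{3.13}$$

For $k=0$, these follow from (3.6), (3.8) and (3.9). Note also that (3.11) and (3.9) imply $q_k\le Y_k\sigma_kW$.

*Step 4: speed and endpoint.* Assume (3.10)–(3.13) for some $k<n-m$. By (3.12), $\gamma_k$ lies in $\mathcal B$, so $\gamma_{k+1}$ is defined. Lemma 3.2(a) gives

$$\|\gamma_{k+1}(w)-\gamma_k(w)\|\le\sigma_{k+1}w\,e^{(1+\eta)E_k(w)}.\tag{3.14}$$

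By (3.9), $\kappa\le e^{\eta E_k(w)}$. Hence Lemma 3.2(b) gives

$$\operatorname{lip}\gamma_{k+1}\le\frac{\kappa\|\gamma_{k+1}-\gamma_k\|}{b(\gamma_k)}\operatorname{lip}\gamma_k\le\sigma_{k+1}e^{(2+3\eta)E_k}=\sigma_{k+1}e^{E_{k+1}}.$$

This is (3.10) at $k+1$.

Next apply Lemma 3.2(b) with $x=N^k(z)$ and $y=\gamma_k(W)$. By (3.7) and (3.14),

$$q_{k+1}\le q_k\cdot\frac{\kappa We^{Y_k}}{2H}\Big(e^{(1+\eta)E_k(W)}+Y_k\Big).$$

Here $\varepsilon\le Y_k\le E_k(W)\le1/H\le1/1024$ and $W/H\le1.01$. The factor multiplying $q_k$ is therefore less than 1. This proves (3.11) at $k+1$.

*Step 5: position and residual.* Write $i=k+1$. By (3.7), (3.11) and (3.5),

$$b(\gamma_i(W))\ge\sigma_i\big(He^{-Y_i}-Y_iW\big)\ge\sigma_iW(1-3Y_i).$$

Integrate (3.10) from $w$ to $W$, using $e^t\le1+2t$ on $[0,1]$. This gives

$$b(\gamma_i(w))\ge\sigma_i\Big(w-3Y_iW-2\int_w^WE_i(t)\,dt\Big).$$

Since $p-1=4/\eta$,

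$$2\int_w^WE_i(t)\,dt\le\frac{2wE_i(w)}{p-1}=\frac\eta2\,wE_i(w).$$

Since $tE_i(t)$ decreases in $t$, (3.9) gives

$$3Y_iW\le\frac{3\eta}{16}WE_i(W)\le\frac\eta4\,wE_i(w).$$

Consequently,

$$b(\gamma_i(w))\ge\sigma_iw\big(1-\tfrac34\eta E_i(w)\big)\ge\sigma_iw\,e^{-\eta E_i(w)},$$

because $1-\frac34t\ge e^{-t}$ on $[0,\frac12]$. This is (3.12) at $k+1$.

In particular, $\gamma_{k+1}$ lies in $\mathcal B$. Lemma 3.2(a) and (3.14) now give

$$\|F(\gamma_{k+1}(w))\|\le\tfrac\kappa2\sigma_{k+1}^2w^2e^{(2+2\eta)E_k(w)}\le\tfrac12\sigma_{k+1}^2w^2e^{E_{k+1}(w)}.$$

This is (3.13) at $k+1$, and the induction on $k$ is complete.

Finally, take $k=n-m$ and $w=1$. Then $\gamma_k(1)=N^n(c)$, $\sigma_k=a2^{-n}$ and $E_k(1)=Y_n$. Thus (3.12) and (3.13) imply (3.4). □

**Theorem 3.5** *Assume (H), with $M=(1+\varepsilon)M_0$, $0<\varepsilon\le\varepsilon_0$ and $B(x_0,1/M_0)\subset\Omega$. Suppose that*

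$$M_0\lambda<1,\qquad M_0K\lambda^2\le\big(1-g(\varepsilon)\big)(1-M_0\lambda)^2.\tag{3.15}$$

*Then NP is well defined, remains in $B(x_0,1/M_0)$, and converges quadratically to the unique solution $x_*$ of (1.1) in this ball. With $n_*\le\log_2(1/\varepsilon)$ as in Sect. 2,*

$$\|x_{n_*+1+k}-x_*\|\le\frac{2\sqrt{g(\varepsilon)}}{M_0}\,8^{-2^k}\qquad(k\ge0).\tag{3.16}$$

**Proof** Let $M_0=1$ and $G=g(\varepsilon)a_0^2$. By (3.1) and (3.15), $\|F(x_1)\|\le(a_0^2-G)/2$. Thus $(x_1,a_0)$ is admissible. By Proposition 3.4 and Lemma 2.4, the iterates $x_1,\dots,x_{n_*+1}$ lie in $\mathcal B$, and

$$\|F(x_{n_*+1})\|\le\tfrac e2\,a_0^2\,4^{-n_*}\le G/8.$$

For $x\in\mathcal B$, integration of the first inequality in (3.3) from $x_1$ to $x$ gives

$$\|F(x)-F(x_1)\|\ge\int_0^{\|x-x_1\|}(a_0-t)\,dt=\tfrac12\big(a_0^2-b(x)^2\big).$$

Hence $b(x)^2\ge G-2\|F(x)\|$.

Suppose now that $x\in\mathcal B$ and $\|F(x)\|\le G/8$. Then $b(x)^2\ge3G/4$, and Lemma 3.2(a) gives $\|N(x)-x\|\le b(x)/6$. Therefore $N(x)\in\mathcal B$, and

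$$\|F(N(x))\|\le\frac{\kappa\|F(x)\|^2}{2b(x)^2}\le\frac{\|F(x)\|^2}{G}.$$

By induction, all iterates $x_{n_*+1+k}$ lie in the closed ball $\{b\ge\sqrt{3G/4}\}$, and

$$\|F(x_{n_*+1+k})\|\le G\,8^{-2^k}.$$

By Lemma 3.2(c), they form a Cauchy sequence whose limit $x_*$ is a zero of $F$ satisfying (3.16). The convergence is Q-quadratic, because $F'$ is Lipschitz and its inverse is bounded on this closed ball.

On a segment joining two points of $B(x_0,1)$, condition (H2) gives $\sup\|I-F'\|<1$. So $F$ is injective on $B(x_0,1)$, which proves uniqueness. □

**Proof of Theorem 1.2** Condition (H4) holds with $K_0=K=M_0$. The second inequality in (3.15) then reads $g(\varepsilon)(1-M_0\lambda)^2\le1-2M_0\lambda$. It follows from the hypothesis $g(\varepsilon)\le1-2M_0\lambda$. □

## 4 Special cases and examples

**Remark 4.1** We compare the new results with Theorem 1.1.

(1) Under the hypotheses of Theorem 1.1, Theorem 3.1 applies with $R=s_*$, by Lemma 2.2(i). Its error bounds are at most $s_*-s_n$.

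(2) In the basic case with $B[x_0,1/M_0]\subset\Omega$, Theorem 3.1 admits strictly more values of $\lambda$ for every $M>M_0$, by Lemma 2.2(iii).

(3) For each fixed $\alpha<2$, Theorem 1.2 shows that $1-2M_0\lambda\ge\varepsilon^\alpha$ suffices once $\varepsilon$ is small enough. Hence the optimal bound on $M_0\lambda$ over all Banach spaces, as a function of $\kappa$, has right derivative $0$ at $\kappa=1$. In contrast, $h_0'(1)=-1/24$.

(4) We have not optimized the constants. The margin (1.5) is smaller than that of (1.4) only when $\ln(1/\varepsilon)$ exceeds roughly 3300.

The next example shows that sharper bounds on $\|x_n-x_0\|$ alone cannot raise the exponent above 2.

**Example 4.2** Consider the basic case with $M_0=1$ and $1-2\lambda=\beta^2$, where $0<\beta<1$. The polynomial $\lambda-x+x^2/2$ with $x_0=0$ satisfies (H) for every $\kappa\ge1$. Its Newton iterates are $1-u_n(\beta^2)$. So any bounds $\bar r_n<1$ on $\|x_n-x_0\|$ that depend only on the parameters satisfy $1-\bar r_n\le u_n(\beta^2)$.

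Suppose that the steps are then majorized in Kantorovich's way:

$$\bar d_1=\frac{\lambda^2}{2(1-\lambda)},\qquad\bar d_n=\frac{\kappa\bar d_{n-1}^{\,2}}{2(1-\bar r_n)}\quad(n\ge2).$$

By Lemma 2.3, $\ell_n=\ell_{n-1}^2/(2u_n)$, and $\bar d_1=\ell_1$. Put $\vartheta=(1-\beta)/(1+\beta)$. Induction and (2.5) give

$$\bar d_n\ge\kappa^{2^{n-1}-1}\ell_n=\kappa^{2^{n-1}-1}\frac{2\beta\vartheta^{2^n}}{1-\vartheta^{2^{n+1}}}\ge\frac{2\beta}{\kappa}\big(\sqrt\kappa\,\vartheta\big)^{2^n}.$$

Thus $\bar d_n\to0$ forces $\sqrt\kappa\,\vartheta<1$, that is,

$$1-2\lambda>\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2=\frac{\varepsilon^2}{16}+O(\varepsilon^3).$$

Theorem 1.2 matches this bound up to a factor $\varepsilon^{-o(1)}$. The example limits this kind of majorization; it does not show that NP itself fails.

**Example 4.3** Let $\mathcal U=\mathcal V=C[0,1]$ with the maximum norm, $\Omega=B(0,3/2)$ and $x_0=0$. Consider the Hammerstein operator

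$$\mathcal L(v)(s)=v(s)-\lambda-\int_0^1\big(\min\{s,t\}-st\big)\,\psi(v(t))\,dt,\qquad\psi(t)=4t^2-12\big(|t|-\tfrac12\big)_+^2.$$

The integral of the kernel over $t$ is at most $1/8$. Also, $|\psi'(t)|\le8|t|$ for $|t|\le3/2$, and $\psi'$ is 16-Lipschitz. So (H) holds with $K_0=K=M_0=1$ and $M=2$.

Theorem 1.1 requires $\lambda\le h_0(2)=0.4664\ldots$ For $\lambda=0.474$, the sequence (1.3) has $s_5>1$. Table 1 lists the sequence (2.1) for this value.

**Table 1** Sequence (2.1) for $\lambda=0.474$, rounded to four decimals

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $r_n$ | 0.4740 | 0.6876 | 0.8336 | 0.8614 | 0.8451 | 0.8112 |
| $d_n$ | 0.2136 | 0.1460 | 0.1281 | 0.1183 | 0.0904 | 0.0433 |

We have $r_n+d_n<1$ for $n\le6$, and $r_6+4d_6<0.985$. Hence (2.2) holds with $R=1$, and NP converges by Theorem 3.1.

## 5 Conclusion

Suppose that the center-Lipschitz and Lipschitz conditions hold on the ball of radius $1/M_0$. As $M/M_0=1+\varepsilon$ tends to one, Newton's process then converges, in every Banach space, up to a margin $\varepsilon^{2-o(1)}$ from the existence threshold. The criterion (1.4) needs a margin of order $\varepsilon$. The gain comes from estimating the position of the iterates along Newton images of an auxiliary curve. For moderate ratios, Theorem 3.1 gives a smaller but easily checked extension. We do not know whether the exponent 2 is optimal for Newton's process, or whether the factor $\varepsilon^{-o(1)}$ can be removed.
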